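# The limit distribution of the EDR estimator in the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structure adaptive (EDR) estimator of Hristache, Juditsky and Spokoiny for the vector $\alpha_0$ in the model $Y=\psi_0(\alpha_0^TX)+\varepsilon$. This estimator is generally taken to be $\sqrt n$-consistent, but its limit distribution under random design has remained unknown. For a class of densities on arbitrary convex bodies, we prove asymptotic normality and find the exact rate. The rate is $\sqrt n$ if and only if the inverse conditional covariance of $X$ given the index is integrable, and this condition can fail. On a box the rate is $\sqrt{n/\log n}$ when exactly two coefficients are nonzero, and with two Beta covariates every power strictly between $n^{1/3}$ and $n^{1/2}$ occurs. When the rate is $\sqrt n$, we give the limit covariance and show that, outside a countable set of indices, the estimator is inefficient for every link. We also obtain confidence intervals that are valid in all these regimes, and the limit distribution for up to three indices.

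## 1 Introduction

In the single index model one observes $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$
Y=\psi_0(\alpha_0^TX)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,
$$
where the link $\psi_0$ and the unit vector $\alpha_0$ are unknown. In the model with $m<d$ indices, $\alpha_0$ is replaced by a $d\times m$ matrix $B_0$ with orthonormal columns, and the target is its column space.

Balabdaoui and Groeneboom [1] compare seven estimators of $\alpha_0$. For five of them, including the simple and efficient score estimators (SSE and ESE, see also [2]), their tables give an asymptotic variance. The other two entries are question marks. One belongs to the profile least squares estimator, which we do not consider. The other belongs to the Effective Dimension Reduction (EDR) method of Hristache, Juditsky and Spokoiny [8]. EDR comes last in the simulations of [1], although it has a $\sqrt n$ guarantee. Both [1] and Xia [11] point out that its limit distribution has not been derived.

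The method averages local gradient estimates, as in [6], and uses the average to flatten the smoothing windows for the next round. The following definition includes the version for several indices from [7].

**Definition 1.** Fix a kernel $K$, a function $\omega:\mathbb R^d\to\mathbb R^L$, and positive numbers $h_k,\rho_k$ for $k\le k_n$. Start from $\hat\beta_0=0$. In step $k$ put
$$
A_k=h_k^{-2}\bigl(I+\rho_k^{-2}\hat\beta_{k-1}\hat\beta_{k-1}^T\bigr),\qquad
K_{ij}=K\bigl((X_j-X_i)^TA_k(X_j-X_i)\bigr),\qquad N_i=\sum_jK_{ij}.
$$
Let $\hat\nabla_i$ be the gradient of an affine function $f$ minimizing $\sum_jK_{ij}\{Y_j-f(X_j)\}^2$, and let
$$
\hat\beta_k=n^{-1}\sum_{i=1}^n\chi(N_i/\nu)\,\hat\nabla_i\,\omega(X_i)^T, \tag{1.1}
$$
where $\chi(s)=\min\{1,(s-1)_+\}$ and $\nu=(\log n)^7$. The *EDR estimator* is the span of the $m$ leading left singular vectors of $\hat\beta=\hat\beta_{k_n}$. The *basic EDR estimator* is $\hat\alpha_n=\hat\beta/\|\hat\beta\|$, for $m=L=1$ and $\omega\equiv1$.

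We have added the factor $\chi$ to discard nearly empty windows, in which the affine fit may not be unique. If $d=2$ and the density of $X$ is bounded below, all these factors equal 1 with probability tending to one. The basic estimator is then exactly that of [8].

The theory in [8] is for fixed designs and Gaussian errors, and gives a Gaussian approximation whose covariance depends on the design points. Like the later work [7, 3], it assumes that the standardized local design matrices have uniformly bounded inverses. For a random design on a convex body, this assumption fails at all but countably many $\alpha_0$ (Remark 1). The closest limit theorem is in [11]. It concerns a different estimator, based on outer products of gradients computed in slabs, with trimming and a good starting value. That estimator is shown there to be less efficient than the MAVE estimator.

We analyze the whole iteration of Definition 1 without the assumption on the local design matrices. Let $(B_0,\Gamma)$ be an orthogonal matrix, and put
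$$
U=B_0^TX,\qquad Z=\Gamma^TX,\qquad \Sigma(u)=\operatorname{Cov}(Z\mid U=u),\qquad \mathcal I=\mathbb E\operatorname{tr}\Sigma(U)^{-1}. \tag{1.2}
$$
The basic estimator turns out to be $\sqrt n$-consistent exactly when $\mathcal I<\infty$. The reason is that, in a thin window around $U=u$, the slope in the $Z$ directions has variance proportional to $\Sigma(u)^{-1}$. The average (1.1) does not downweight the imprecise slopes near the ends of the range of $U$. Non-integrable inverse weights are known to cause slow rates in other models [9, 5].

The induction over the steps in our proof is the one used in [8]. What is new is that we measure each local fit in the geometry of the intersection of its window with the support. In that geometry all local fits are well conditioned.

Section 2 gives the conditions and a linear expansion. Sections 3 and 4 contain the limit theorems, and Section 5 the comparison with other estimators. The proofs are in the Appendix.

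## 2 General conditions and the functions $w_n$ and $w$

We write points as $x=(u,z)$ and identify $v\in\mathbb R^{d-m}$ with $\Gamma v$. Such vectors are called *transversal*. For $m=1$, the *depth* $t(u)$ is the distance from $u$ to the nearer end of the range of $U$. The *end faces* are the two subsets of the support on which $\alpha_0^Tx$ is minimal and maximal.

**Example 1.** In both simulation models of [1], $X$ is uniform on $[0,1]^2$ and $\alpha_0=(1,1)^T/\sqrt2$. In model 1, $\psi_0(u)=u^3$ and $\varepsilon$ is standard normal. In model 2, $Y$ is binomial with 10 trials and mean $\psi_0(u)=10e^u/(1+e^u)$. At depth $t$, the density of $U$ is $2t$ and $Z$ is uniform on $[-t,t]$. Hence $\Sigma=t^2/3$ and
$$
\mathcal I=2\int_0^{1/\sqrt2}6t^{-1}\,dt=\infty .
$$

The windows in step $k$ have thickness of order $b_k=h_k\rho_k$. We write $b=b_{k_n}$ and use the following conditions.

**(A1)** The support $\mathcal X$ of $X$ is a convex body. The density is $g=g_0\prod_l\varphi_l^{\delta_l}$, where $g_0$ is continuous and positive on $\mathcal X$, the finitely many $\varphi_l$ are affine and positive in the interior of $\mathcal X$, and $\theta=\sum_l\max(-\delta_l,0)<1$.

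**(A2)** The link $\psi_0$ has a Lipschitz gradient, $\omega$ is continuous, and $\Lambda=\mathbb E\{\nabla\psi_0(U)\omega(X)^T\}$ has rank $m$.

**(A3)** For some $c_0>0$, $\mathbb E(e^{c_0|\varepsilon|}\mid X)\le2$. The function $\sigma^2(x)=\mathbb E(\varepsilon^2\mid X=x)$ is continuous and positive on $\mathcal X$.

**(A4)** The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz, nonincreasing, positive on $[0,1)$ and zero elsewhere.

**(A5)** We have $k_n\le n$, $\rho_1=1$, $c_0\le\rho_{k+1}/\rho_k\le1$, $h_k\le1/c_0$ and $h_{k_n}\to h_\infty>0$. For some $\gamma>0$ and all $k$,
$$
b_k\le n^{-\gamma},\qquad nb_k^{2+\theta}\ge n^\gamma,\qquad nh_k^d\rho_k^m\ge(\log n)^{11}.
$$

**(A6)** $nb^4\to0$.

The product in (A1) may be empty, so every continuous positive density is allowed. For the basic estimator, the rank condition says that $\kappa=\mathbb E\psi_0'(U)\neq0$, and we choose the sign of $\alpha_0$ so that $\kappa>0$. The rank condition holds for every nonconstant monotone link.

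The schedule of [8] moves $(h_k,\rho_k)$ geometrically, in about $2\log n$ steps, from $h_1\asymp n^{-1/\max(4,d)}$ to $h_{k_n}\asymp1$ and $b\asymp n^{-1/3}$. For $d\le3$ it satisfies (A5) and (A6) once the last bandwidth is fixed. For $d\ge4$ we multiply $h_1$ by $(\log n)^3$, and for $m=3$ we multiply $\rho_{k_n}$ by $(\log n)^4$. Together, (A5) and (A6) force $m\le3$.

Put $M=\Lambda\Lambda^T$, $a(x)=M^{-1}\Lambda\omega(x)$ and $\bar a(u)=\mathbb E\{a(X)\mid U=u\}$. For the basic estimator, $a\equiv1/\kappa$. The ideal version of $A_k$ is
$$
A^0=h_k^{-2}(I+\rho_k^{-2}B_0MB_0^T)\quad(k\ge2),\qquad A^0=h_1^{-2}I\quad(k=1).
$$
Let $\|v\|_0^2=v^TA^0v$, $K_x(y)=K(\|y-x\|_0^2)$ and $p_x=\mathbb EK_x(X)$. Let $\mu_x$ and $C_x$ be the mean and covariance of $X$ after reweighting its law by $K_x/p_x$. With $\chi_x=\chi(np_x/\nu)$, define
$$
H(x,y)=\chi_x\,p_x^{-1}K_x(y)\,C_x^{-1}(y-\mu_x). \tag{2.1}
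$$
Also let $D_x=\{y\in\mathcal X:\|y-x\|_0\le2\}$, and let $|\cdot|_x$ be the norm with unit ball $D_x-D_x$. For a unit vector $v$, the number $1/|v|_x$ is the length of the longest chord of $D_x$ parallel to $v$.

For the last step, $k=k_n$, we put
$$
w_n(y)=\mathbb E\{\Gamma^TH(X,y)\,a(X)^T\},\qquad e_n(v)^2=\mathbb E|v|_X^2 . \tag{2.2}
$$
The limit of $w_n$ involves only the conditional law of $Z$ given $U$. Let $\bar K(z)=\int_{\mathbb R^m}K(\|s\|^2+\|z\|^2/h_\infty^2)\,ds$. For $x=(u,z')$, let $p(x)=\mathbb E\{\bar K(Z-z')\mid U=u\}$. Let $\mu(x)$ and $C(x)$ be the mean and covariance of $Z$ given $U=u$, after reweighting by $\bar K(Z-z')/p(x)$. Define
$$
w(u,z)=\mathbb E\Bigl[\frac{\bar K(z-Z)}{p(X)}\,C(X)^{-1}\{z-\mu(X)\}\,a(X)^T\Bigm|U=u\Bigr]. \tag{2.3}
$$

Finally, let $\lambda(b)=\int_b^1s^{-1-\theta}ds$. This equals $\log(1/b)$ if $\theta=0$, and is of order $b^{-\theta}$ otherwise. The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or the points involved.

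**Lemma 1.** *Let (A1) to (A5) hold, and let $v$ be a transversal unit vector.*

*(i) At every interior point $y=(u,z)$ of $\mathcal X$, we have $w_n(y)\to w(y)$ and*
$$
\|v^Tw_n(y)\|\le C|v|_y\le C\min\bigl\{b^{-1},\,(v^T\Sigma(u)^{-1}v)^{1/2}\bigr\}.
$$

*(ii) $c\le e_n(v)^2\le C\lambda(b)$.*

*(iii) The columns $w_l$ of $w$ satisfy $\mathbb E\{w_l(X)\mid U\}=0$ and $\mathbb E\{w_l(X)Z^T\mid U\}=\bar a_l(U)I$.*

**Lemma 2.** *Let (A1) to (A5) hold. With probability tending to one, the EDR estimator is the graph $\{(u,\hat\Theta_nu):u\in\mathbb R^m\}$ of a matrix $\hat\Theta_n$. For each transversal unit vector $v$,*
$$
v^T\hat\Theta_n=n^{-1}\sum_{j=1}^n\varepsilon_j\,v^Tw_n(X_j)+O_p\Bigl(b^2+\frac{e_n(v)}{\sqrt n\,(\log n)^2}\Bigr). \tag{2.4}
$$

## 3 The limit theory for the basic EDR estimator

Given the last windows, (1.1) is linear in the responses, say $\hat\beta=n^{-1}\sum_j\hat W_jY_j$. Let $\bar Y_j=\sum_iK_{ij}Y_i/N_j$. To estimate the variance of a linear combination $q^T\hat\alpha_n$, we use
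$$
\hat s_n^2=\frac1{n\|\hat\beta\|^2}\sum_{j=1}^n(Y_j-\bar Y_j)^2\bigl\{q^T(I-\hat\alpha_n\hat\alpha_n^T)\hat W_j\bigr\}^2 .
$$

**Theorem 1 (Asymptotic normality and exact rate).** *Let $\hat\alpha_n$ be the basic EDR estimator, and let (A1) to (A6) hold.*

*(i) Let $q\in\mathbb R^d$ with $v=\Gamma^Tq\ne0$, and put $s_n^2=\mathbb E[\sigma^2(X)\{v^Tw_n(X)\}^2]$. Then*
$$
\frac{\sqrt n\,q^T(\hat\alpha_n-\alpha_0)}{s_n}\to_dN(0,1),\qquad \frac{\hat s_n}{s_n}\to_p1,
$$
*and*
$$
s_n^2\asymp\mathbb E\bigl[v^T\Sigma(U)^{-1}v\;1\{t(U)>b\}\bigr]. \tag{3.1}
$$

*(ii) If $\mathcal I<\infty$, then*
$$
\sqrt n(\hat\alpha_n-\alpha_0)\to_dN(0,\Gamma V\Gamma^T),\qquad V=\mathbb E\{\sigma^2(X)w(X)w(X)^T\}. \tag{3.2}
$$

*(iii) If $\mathcal I=\infty$, then $\sqrt n\,\|\hat\alpha_n-\alpha_0\|\to_p\infty$.*

By part (i), normal confidence intervals with standard error $\hat s_n/\sqrt n$ are asymptotically valid, and the user need not know the rate. Formula (3.1) reduces the rate to a question about the design.

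**Corollary 1.** *Let the conditions of Theorem 1 hold, with $b\asymp n^{-1/3}$.*

*(i) Let $\mathcal X$ be a polytope, with $g$ continuous and positive on $\mathcal X$. The exact rate of $\hat\alpha_n$ is $\sqrt{n/\log n}$ if an end face has dimension $d-2$, and $\sqrt n$ otherwise. For a product of intervals, the first case occurs if and only if $\alpha_0$ has exactly two nonzero coordinates.*

*(ii) Let $X$ consist of two independent $\mathrm{Beta}(\tau,1)$ variables, $1/2<\tau<1$, and let both coordinates of $\alpha_0$ be positive. The exact rate is $n^{(1+2\tau)/6}$.*

*(iii) If $d\ge3$ and $g$ is bounded, then $\mathcal I<\infty$ for almost every direction $\alpha_0$.*

For instance, $\tau=3/4$ gives the rate $n^{5/12}$. For polygons the constant can also be computed, and it depends on neither $K$ nor $h_\infty$. We allow a general $\omega$ here.

**Theorem 2.** *Let (A1) to (A6) hold with $d=2$ and $m=1$. Let $\mathcal X$ be a polygon, with $g$ continuous and positive on $\mathcal X$. If an end face is a vertex $x_0$, let $l(x_0)t$ be the length of the slice at small depth $t$ from $x_0$. Then, with the sum taken over these vertices,*
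$$
\sqrt{\frac n{\log(1/b)}}\;\hat\Theta_n\to_dN\Bigl(0,\;12\sum_{x_0}\frac{g(x_0)\,\sigma^2(x_0)\,a(x_0)^2}{l(x_0)}\Bigr).
$$

**Example 2 (Continuation of Example 1).** Here $g=1$, $l=2$ at both vertices, and $\Gamma=(1,-1)^T/\sqrt2$. For the basic estimator with $b\asymp n^{-1/3}$ we obtain
$$
\sqrt{\frac n{\log n}}\,(\hat\alpha_n-\alpha_0)\to_dN\left(0,\;\frac{\sigma_-^2+\sigma_+^2}{\kappa^2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\right), \tag{3.3}
$$
where $\sigma_-^2$ and $\sigma_+^2$ are the error variances at the two vertices.

In model 1, $\kappa=7/4$, and the scalar factor is $32/49$. In model 2, $\sigma^2=\psi_0'$, so $\sigma_-^2=2.5$ and $\sigma_+^2\approx1.573$. Moreover,
$$
\kappa=20\log\frac{2(1+e^{\sqrt2})}{(1+e^{1/\sqrt2})^2}\approx2.182,
$$
and the factor is approximately $0.855$.

**Remark 1.** These results do not contradict the theorems of [8]. Suppose an end face has dimension less than $d-1$, and let $\xi$ be a transversal unit vector orthogonal to that face. Let $X_i$ be the observation of least depth from this end. Its last ideal window meets $\mathcal X$ within a cap that shrinks to the face, so $\xi^T(X_j-X_i)/h_{k_n}\to0$ uniformly over the window. The smallest eigenvalue of the standardized local design matrix therefore tends to zero. A convex body has at most countably many faces of dimension $d-1$, so this happens for all but countably many $\alpha_0$.

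## 4 The limit theory for general weights and several indices

Lemma 2 also applies to the estimator of [7], for any fixed system of weight functions $\omega$.

**Theorem 3.** *Let (A1) to (A5) hold. Then $\hat\Theta_n=O_p\bigl(b^2+\sqrt{\lambda(b)/n}\bigr)$. Under (A6) we have in addition:*

*(i) If $\mathcal I<\infty$, or if $\omega$ vanishes near the boundary of $\mathcal X$, then*
$$
\sqrt n\operatorname{vec}\hat\Theta_n\to_dN(0,V),\qquad V=\mathbb E\bigl[\sigma^2(X)\operatorname{vec}w(X)\{\operatorname{vec}w(X)\}^T\bigr].
$$

*(ii) If $\theta=0$ and $\mathbb E\{\|\bar a(U)\|^2\operatorname{tr}\Sigma(U)^{-1}\}=\infty$, then $\sqrt n\,\|\hat\Theta_n\|\to_p\infty$.*

Trimming a fixed neighborhood of the boundary thus restores the rate $\sqrt n$. The next section gives a lower bound for the resulting variance.

## 5 Comparison with other estimators

Let $m=1$, and define
$$
\tilde Z=Z-\frac{\mathbb E\{\sigma^{-2}(X)Z\mid U\}}{\mathbb E\{\sigma^{-2}(X)\mid U\}},\qquad
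S(U)=\mathbb E\{\sigma^{-2}(X)\tilde Z\tilde Z^T\mid U\},\qquad
J=\mathbb E\{\psi_0'(U)^2S(U)\}.
$$
The matrix $J^{-1}$ is the semiparametric variance bound [10]. For constant $\sigma^2$, the matrix $\Gamma J^{-1}\Gamma^T$ is the limit covariance given in [1] for the ESE, the spline estimator and MAVE.

**Theorem 4 (Inefficiency).** *In the situation of Theorem 3(i) with $m=1$,*
$$
V\succeq\mathbb E\{\bar a(U)^2S(U)^{-1}\}\succeq J^{-1}. \tag{5.1}
$$
*The equality $V=J^{-1}$ requires $\psi_0'(U)S(U)=\bar a(U)J$ almost surely. In particular, unless both end faces have dimension $d-1$, the basic estimator is inefficient for every link, variance function and kernel.*

**Example 3.** Let $X$ be uniform on the unit disc, and let $\sigma^2$ be constant. Then $\Sigma(u)=(1-u^2)/3$ and $\mathcal I=6$. For the basic estimator, (5.1) gives
$$
V/J^{-1}\ge6\,\mathbb E\{\psi_0'(U)^2\Sigma(U)\}/\kappa^2 .
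$$
This bound is $3/2$ for a linear link. It becomes arbitrarily large as $\psi_0'$ concentrates near zero.

For the models of Example 1, the table gives $n$ times the variance of the normal approximation to the first coordinate of the estimator. The first two rows are from [1].

| Estimator | Model 1 | Model 2 |
|---|---|---|
| SSE | 2.344 | 2.727 |
| ESE, spline, MAVE | 1.886 | 2.737 |
| Basic EDR | $0.653\log n$ | $0.855\log n$ |

At $n=5000$ the last row equals 5.6 and 7.3, while the simulated values in [1] are 7.3 and 11.4. This comparison is only indicative. Terms of order one matter at this sample size, and [1] used the R package `edr`, which includes further regularization.

## 6 Concluding remarks

For the designs in (A1), the basic EDR estimator is always asymptotically normal, with the rate given by (3.1). In the two models of [1], its asymptotic efficiency relative to the score estimators is zero. The cause is the equal weighting of the local slopes, and it is present with normal errors as well.

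EDR remains useful as a preliminary estimator. For $\theta=0$ its error is $O_p(\sqrt{\log n/n})$, which meets the requirement on the starting value for MAVE in [11], as discussed in [1].

Our theorems concern Definition 1. They do not cover the additional regularization in the R package, or unbounded or nonconvex supports.

## Appendix: Proofs

We write $P$ and $\mathbb P_n$ for the true and empirical distributions, and $\mathcal X_u$ for the slice of $\mathcal X$ on which $U=u$. The *copy* of a convex set $D$ with ratio $s\le1$ at $x\in D$ is the subset $x+s(D-x)$ of $D$.

### A.1 Convex geometry

**Lemma 3.** *Let $D\subset\mathcal X$ be a convex body, or a slice that meets the interior of $\mathcal X$. Let $P_D$ be the conditional law of $X$ on $D$. The following hold with constants independent of $D$.*

*(i) A subset occupying a fraction at least $s_0$ of the volume of $D$ has $P_D$-probability at least $c(s_0)>0$.*

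*(ii) For affine $f$, $\int f^2dP_D\ge c\sup_Df^2$.*

*Moreover, $u\mapsto g(u,\cdot)$ is continuous into $L_1$ on the interior of the range of $U$.*

*Proof.* Let $M_l=\max_D\varphi_l$. On the copy of $D$ with ratio $1-s$ at a maximizer, $\varphi_l\ge sM_l$. So $\{\varphi_l<sM_l\}$ occupies a fraction at most $ds$ of $D$.

This has two consequences. First, $g\ge c(s_0)\prod_lM_l^{\delta_l}$ outside a fraction $s_0/2$ of $D$. Second, the average of $(\varphi_l/M_l)^{-s}$ over $D$ is bounded for each fixed $s<1$. By Hölder's inequality, the average of $g^p$ is then at most $C\prod_lM_l^{p\delta_l}$, provided $p\ge1$ and $p\theta<1$.

Taking $p=1$ proves (i). Taking $p>1$ shows that the functions $g(u',\cdot)$ are uniformly integrable for $u'$ near an interior point $u$. They converge to $g(u,\cdot)$ almost everywhere as $u'\to u$, which proves the last assertion.

For (ii), note that $|f|\ge\frac12\sup_D|f|$ on the copy of $D$ with ratio $1/4$ at a maximizer of $|f|$, and apply (i). ∎

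Fix a transversal unit vector $v$, and let $\bar\ell(u)$ be the length of the longest chord of $\mathcal X_u$ parallel to $v$. By Lemma 3(ii), $(\xi^T\Sigma(u)\xi)^{1/2}$ is comparable to the oscillation of $\xi^Tz$ on $\mathcal X_u$. That oscillation is the support function of $\mathcal X_u-\mathcal X_u$ at $\xi$. Passing to dual norms gives
$$
v^T\Sigma(u)^{-1}v\asymp\bar\ell(u)^{-2}. \tag{A.1}
$$

Until the end of A.2, the symbols $h,\rho,b$ refer to an arbitrary step $k$. Put $\pi_x=P(D_x)$. On $D_x$, the coordinate $u$ varies by at most $Cb$.

**Lemma 4.** *Let $x\in\mathcal X$, and let $v\in\mathbb R^d$ be a unit vector.*

*(i) If $y\in D_x$, then $x\in D_y$, $\pi_x\asymp\pi_y$ and $|v|_x\asymp|v|_y$.*

*(ii) $c\le|v|_x\le C/b$.*

*(iii) If $v$ is transversal, then $\mathbb E|v|_X\le C/h$ and $\mathbb E|v|_X^2\le C\{h^{-2}+\lambda(b)\}$.*

*(iv) $P(\pi_X\le s)\le Cs/(h^d\rho^m)$.*

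*(v) For affine $f$, $P(K_xf^2)\asymp\pi_x\sup_{D_x}f^2$. In particular, $p_x\asymp\pi_x$.*

*Proof.* (i) The set $D^*=\{y'\in\mathcal X:\|y'-x\|_0\le4\}$ contains $D_y$, and its copy with ratio $1/2$ at $x$ lies in $D_x$. Hence $|v|_x\le2|v|_y$ and, by Lemma 3, $\pi_y\le C\pi_x$. Now exchange $x$ and $y$.

(ii) The set $D_x$ lies in $\mathcal X$ and contains the copy of $\mathcal X$ with ratio $cb$ at $x$.

(iii) Place the origin in the interior of $\mathcal X$. For $y\in v^\perp$, let $\ell(y)$ and $\ell_r(y)$ be the lengths of the chords of $\mathcal X$ and $(1-r)\mathcal X$ above $y$. We also regard $\ell$ as a function on $\mathcal X$. By scaling, $\int(\ell_r\wedge s)\ge(1-r)^d\int(\ell\wedge s)$. The part of $\{\ell\le s\}$ outside $(1-r)\mathcal X$ therefore has volume
$$
\int_{\ell\le s}(\ell-\ell_r)\le\int(\ell\wedge s-\ell_r\wedge s)\le dr\int(\ell\wedge s)\le Crs .
$$
Let $\Delta(x)$ be the distance from $x$ to the boundary. Since $\Delta\ge cr$ on $(1-r)\mathcal X$, the set $\{\ell\le s,\ \Delta\le r\}$ has volume at most $Crs$. Also $\Delta\le\ell$, and $g\le C\Delta^{-\theta}$ by (A1). Summing over $r=2^{-j}s$, $j\ge0$, gives
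$$
P\{\ell(X)\le s\}\le Cs^{2-\theta}.
$$
Finally, $|v|_x\le\min\{C/b,\ h^{-1}+\ell(x)^{-1}\}$. Integrating the tail bound gives both claims.

(iv) Cover $\mathcal X$ by $C/(h^d\rho^m)$ cells of $\|\cdot\|_0$-diameter at most 2. A cell containing a point $x\in\mathcal X$ with $\pi_x\le s$ has probability at most $s$.

(v) The upper bound holds because $K_x\le1_{D_x}$ on $\mathcal X$. Let $D'$ be the copy of $D_x$ with ratio $1/4$ at $x$. Then $K_x\ge K(1/4)$ on $D'$, $P(D')\ge c\pi_x$, and $\sup_{D_x}|f|\le7\sup_{D'}|f|$. Apply Lemma 3(ii) to $D'$. ∎

### A.2 One step of the algorithm

Let $f_x$ be a vector of $d+1$ affine functions that are orthonormal in $L_2(K_x\,dP/\pi_x)$. By Lemma 4(v), $\|f_x\|\le C$ on $D_x$. Hence its directional derivative satisfies $\|\partial_vf_x\|\le C|v|_x$. In this basis, the weighted least squares kernel (2.1) is
$$
v^TH(x,y)=\chi_x\pi_x^{-1}K_x(y)\,(\partial_vf_x)^Tf_x(y).
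$$
It follows that
$$
|v^TH(x,y)|\le C|v|_x\pi_x^{-1}1_{D_x}(y),\qquad
\int v^TH(x,y)f(y)\,dP(y)=\chi_x\partial_vf\quad\text{for affine }f. \tag{A.2}
$$
Put $W(y)=\mathbb E\{H(X,y)\omega(X)^T\}$. By Lemma 4(i),
$$
\|v^TW(y)\|\le C|v|_y . \tag{A.3}
$$

Let $\eta=(\log n)^{-3}$, and let $\mathcal A_k$ be the set of symmetric matrices $A$ with $\pm(A-A^0)\preceq\eta A^0$. Write $\hat\beta(A)=n^{-1}\sum_jY_j\hat W_j(A)$ for the output of step $k$ when $A$ is used in place of $A_k$. Put $e(v)^2=\mathbb E|v|_X^2$.

**Lemma 5.** *With probability tending to one, the following hold for all $k$, all $j$, all $A\in\mathcal A_k$ and all columns $v$ of $(B_0,\Gamma)$:*
$$
\|v^T\{\hat W_j(A)-W(X_j)\}\|\le C\eta|v|_{X_j}, \tag{A.4}
$$
$$
\|\mathbb P_n(\varepsilon v^TW)\|\le C\,e(v)\frac{\log n}{\sqrt n}, \tag{A.5}
$$
$$
\bigl\|v^T\{\hat\beta(A)-B_0\Lambda-\mathbb P_n(\varepsilon W)\}\bigr\|
\le C\Bigl\{\frac{\|B_0^Tv\|}{(\log n)^4}+b^2\,\mathbb E|v|_X+\eta\,e(v)\frac{\log n}{\sqrt n}\Bigr\}. \tag{A.6}
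$$

*Proof.* Each concentration bound below fails with probability at most $n^{-C'}$, where $C'$ can be taken as large as we wish. Only polynomially many such bounds are used, so they hold simultaneously with probability tending to one.

*The design.* Condition on $X_i=x$, and let $\phi$ be a function, possibly depending on $x$, with $|\phi|\le1_{D_x}$. Since $\log n=\eta^2\nu$, Bernstein's inequality gives
$$
|\mathbb P_n\phi-P\phi|\le C\Bigl(\sqrt{\frac{\pi_x\log n}n}+\frac{\log n}n\Bigr)\le C\eta\Bigl(\pi_x+\frac\nu n\Bigr). \tag{A.7}
$$
The same inequality, with Lemma 4(ii) and $nb^2\ge n^\gamma$, gives
$$
\mathbb P_n|v|_X\le C\,\mathbb E|v|_X,\qquad \mathbb P_n|v|_X^2\le Ce(v)^2. \tag{A.8}
$$
Write $K_x^A(y)=K((y-x)^TA(y-x))$. If $A,A'\in\mathcal A_k$ and $\pm(A-A')\preceq\delta A^0$, then on $\mathcal X$
$$
K_x^A\le1_{D_x},\qquad|K_x^A-K_x^{A'}|\le C\delta\,1_{D_x}. \tag{A.9}
$$

*The weights.* Let $x=X_i$. If $n\pi_x<\nu/2$, then $\chi_x=0$, and (A.7) gives $N_i<\nu$. This point then contributes nothing.

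Suppose instead that $n\pi_x\ge\nu/2$. By (A.7) and (A.9), uniformly in $A$,
$$
\mathbb P_n(D_x)\le C\pi_x,\qquad N_i=np_x\{1+O(\eta)\},\qquad
\hat G=\pi_x^{-1}\mathbb P_n(K_x^Af_xf_x^T)=I+O(\eta).
$$
In particular, $\chi(N_i/\nu)=\chi_x+O(\eta)$. The normal equations give $\chi(N_i/\nu)\hat\nabla_i=n^{-1}\sum_j\hat H(x,X_j)Y_j$, where
$$
v^T\hat H(x,y)=\chi(N_i/\nu)\,\pi_x^{-1}K_x^A(y)\,(\partial_vf_x)^T\hat G^{-1}f_x(y).
$$
By Lemma 4(i),
$$
|v^TH(x,y)|\le C|v|_y\pi_y^{-1}1_{D_y}(x),\qquad
|v^T(\hat H-H)(x,y)|\le C\eta|v|_y\pi_y^{-1}1_{D_y}(x).
$$
Both kernels vanish unless $n\pi_y\ge c\nu$.

Now $\hat W_j(A)=n^{-1}\sum_i\hat H(X_i,X_j)\omega(X_i)^T$. Apply (A.7) at $y=X_j$, first to $1_{D_y}$ and then to the rescaled entries of $v^TH(\cdot,y)\omega^T$. This proves (A.4). The same calculation with (A.9) gives
$$
\|v^T\{\hat W_j(A)-\hat W_j(A')\}\|\le C\delta|v|_{X_j}. \tag{A.10}
$$

*The errors.* Condition on the design. By (A3), for fixed numbers $d_j$ and $s\ge1$,
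$$
\Pr\Bigl\{\Bigl|\sum_jd_j\varepsilon_j\Bigr|>Cs\Bigl(\sum_jd_j^2\Bigr)^{1/2}\Bigr\}\le2e^{-s}. \tag{A.11}
$$
Take $s=C\log n$. This gives $\max_j|\varepsilon_j|\le C\log n$ and, with (A.3) and (A.8), it gives (A.5).

Choose a net of $\mathcal A_k$ with at most $n^C$ elements and mesh $\delta=n^{-2}$ in the sense of (A.9). On the net, (A.4), (A.8) and (A.11) give
$$
\Bigl\|n^{-1}\sum_j\varepsilon_jv^T\{\hat W_j(A)-W(X_j)\}\Bigr\|\le C\eta\,e(v)\frac{\log n}{\sqrt n}.
$$
By (A.10), this bound extends to all of $\mathcal A_k$.

*The regression function.* Let $r(x)=\psi_0(B_0^Tx)$. On $D_x$, the function $r$ differs from its tangent at $x$ by at most $Cb^2$. The local fit reproduces affine functions, and $n^{-1}\sum_j|v^T\hat H(X_i,X_j)|\le C|v|_{X_i}$. The contribution of $r$ to $v^T\hat\beta(A)$ is therefore
$$
v^TB_0\;n^{-1}\sum_i\chi(N_i/\nu)\nabla\psi_0(U_i)\omega(X_i)^T+O(b^2\,\mathbb E|v|_X).
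$$
If $\chi(N_i/\nu)<1$, then $n\pi_{X_i}\le C\nu$. By Lemma 4(iv), (A5) and Bernstein's inequality, the fraction of such points is $O((\log n)^{-4})$. The displayed average is thus $\Lambda+O((\log n)^{-4})$, which proves (A.6). ∎

If $d=2$ and $g$ is bounded below, then $n\pi_x\ge cnb^2\ge cn^\gamma$ for every $x$. Together with the induction below, this proves the statement about $\chi$ after Definition 1.

### A.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In the last step, $w_n=\Gamma^TW\Lambda^TM^{-1}$. Since $h_{k_n}\ge c$, the set $D_y$ contains a copy of $\mathcal X_u$ with ratio $c$. Hence $|v|_y\le C/\bar\ell(u)$. The bounds in (i) and (ii) now follow from (A.1), (A.3) and Lemma 4.

To prove the convergence, fix an interior point $y=(u,z)$. Put $R_n=h_{k_n}(I+\rho_{k_n}^{-2}M)^{-1/2}$, which tends to zero. Let $x=(u+R_ns',z')$, with $z'$ in the interior of the slice at $u$. In the integrals defining $p_x,\mu_x,C_x$, write the variable as $(u+R_n(s'+s),z'')$.

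By the $L_1$-continuity in Lemma 3, the moments of $K_x\,dP/\det R_n$ in the coordinates $(s,z'')$ converge to those of
$$
K(\|s\|^2+\|z''-z'\|^2/h_\infty^2)\,g(u,z'')\,ds\,dz''.
$$
This measure is invariant under $s\mapsto-s$. After normalization, its covariance is therefore block diagonal, with lower block $C(u,z')$. Its mass is $g_U(u)p(u,z')$, where $g_U$ is the density of $U$. Moreover, $\chi_x\to1$ by (A5). Thus
$$
\det R_n\;\Gamma^TH(x,y)\to
\frac{K(\|s'\|^2+\|z-z'\|^2/h_\infty^2)}{g_U(u)\,p(u,z')}\,C(u,z')^{-1}\{z-\mu(u,z')\}.
$$
For fixed $y$, the left side is bounded and has bounded support in $(s',z')$. This follows from (A.2), Lemma 4(i) and $\pi_y\asymp\det R_n$. Integrating against $a(x)^Tg(x)\,ds'\,dz'$ gives $w_n(y)\to w(y)$.

For (iii), note that $p(u,\cdot)^{-1}$ and $C(u,\cdot)^{-1}$ are continuous on the compact slice. We may therefore integrate (2.3) over $z$ first. The two identities then follow from the definitions of $\mu$ and $C$. ∎

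*Proof of Lemma 2.* We may take $v$ to be a column of $\Gamma$. We work on the event of Lemma 5 and show by induction that $A_k\in\mathcal A_k$. For $k=1$ we have $A_1=A^0$.

Suppose $A_k\in\mathcal A_k$, and put $\hat\Lambda=B_0^T\hat\beta_k$ and $\hat\Xi=\Gamma^T\hat\beta_k$. Lemmas 4 and 5 and condition (A5) give
$$
\|\hat\Lambda-\Lambda\|\le C\Bigl\{(\log n)^{-4}+b_k+\frac{\log n}{b_k\sqrt n}\Bigr\}=o(\eta),\qquad
\frac{\|\hat\Xi\|}{\rho_k}\le C\Bigl\{b_k+\log n\sqrt{\frac{\lambda(b_k)}{nb_k^2}}\Bigr\}=o(\eta), \tag{A.12}
$$
uniformly in $k$. For $x=(u,z)$,
$$
h_{k+1}^2\,x^TA_{k+1}x=\|x\|^2+\rho_{k+1}^{-2}\|\hat\Lambda^Tu+\hat\Xi^Tz\|^2 .
$$
Replacing $(\hat\Lambda,\hat\Xi)$ by $(\Lambda,0)$ changes the square root of the right side by $o(\eta)(\|u\|/\rho_{k+1}+\|z\|)$. Since $M$ is positive definite, this is $o(\eta)h_{k+1}\|x\|_0$, with the norm of step $k+1$. So $A_{k+1}\in\mathcal A_{k+1}$ for all large $n$, uniformly in $k$.

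In the last step, $\hat\beta\hat\beta^T\to B_0MB_0^T$. Its leading eigenspace is therefore the graph of a matrix $\hat\Theta_n=o(1)$. Put $Q=\hat\Lambda^T+\hat\Xi^T\hat\Theta_n$. Invariance of the graph under $\hat\beta\hat\beta^T$ means that $\hat\Xi Q=\hat\Theta_n\hat\Lambda Q$. By (A.12),
$$
\hat\Theta_n=\hat\Xi\,Q(\hat\Lambda Q)^{-1}=\hat\Xi\{\Lambda^TM^{-1}+o(\eta)\}.
$$
Now insert (A.6), and use $\mathbb P_n(\varepsilon v^TW)=O_p(e_n(v)/\sqrt n)$, which follows from (A.3). ∎

### A.4 Proof of Theorem 1

We may assume $\|v\|=1$. Let $I_n$ be the expectation in (3.1).

*Step 1: a dyadic formula.* Let $T$ be the length of the range of $U$. We treat the two ends separately, and regard $\bar\ell$ as a function of the distance $t$ from the end in question. Let $F(t)$ be the probability of the cap of depth $t$.

The function $\bar\ell$ is concave and nonnegative on $[0,T]$. Hence $\bar\ell(t')\asymp\bar\ell(t)$ whenever $t'\asymp t$ and both are at most $T/2$. The slice at depth $t\le T/2$ contains a ball of radius $ct$, so $\bar\ell(t)\ge ct$.

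For $t\le T/8$, any layer of thickness $t/2$ in the cap of depth $4t$ contains a copy of that cap with ratio $1/8$. By Lemma 3, the layer has probability at least $cF(4t)$. Together with (A.1), these facts give
$$
I_n\asymp\sum_{\text{ends}}\ \sum_{\substack{t=2^jb\le T/8\\ j\ge0}}\frac{F(t)}{\bar\ell(t)^2}, \tag{A.13}
$$
and consecutive terms of each sum are comparable.

*Step 2: the upper bound.* We have seen that $|v|_x\le C/\bar\ell(t)$ at depth $t$. If $t\le b$, then $D_x$ contains a copy of the cap of depth $b$ with ratio $c$, so $|v|_x\le C/\bar\ell(b)$. Hence
$$
s_n^2\le Ce_n(v)^2\le CI_n. \tag{A.14}
$$

*Step 3: the lower bound.* Let $Rb\le t_0\le T/8$, where $R$ is a large constant. By duality, there is a transversal $\xi$ such that $\xi^Tv=1/\bar\ell(t_0)$ and $\xi^Tx$ has oscillation 1 on the slice at depth $t_0$. That slice contains a ball of radius $ct_0$, so $\|\xi\|\le C/t_0$.

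Every point of the cap of depth $t_0$ is within distance $Ct_0$ of this slice, as one sees by moving it towards the opposite end face. So $\xi^Tx$ has bounded oscillation on that cap. Let $x_0$ be a point of the end face. The copy with ratio $1/4$ at $x_0$ of the cap of depth $4t_0$ lies in the cap of depth $t_0$. Therefore $|\xi^T(x-x_0)|\le C$ up to depth $4t_0$.

Let $\zeta$ be the tent function on $[1,2]$ with height 1, and let $t_x$ be the distance of $\alpha_0^Tx$ from the end in question. Define
$$
\phi(y)=\zeta(t_y/t_0)\,\xi^T(y-x_0).
$$
For large $R$, the function $\phi$ vanishes on $D_x$ unless $t_0/2\le t_x\le3t_0$. For such $x$, it differs on $D_x$ from the affine function $\zeta(t_x/t_0)\xi^T(y-x_0)$ by at most $C/R$. By (A.2),
$$
\int v^TH(x,y)\phi(y)\,dP(y)=\frac{\chi_x\,\zeta(t_x/t_0)+O(1/R)}{\bar\ell(t_0)}.
$$

The covering argument of Lemma 4(iv), applied to the cap of depth $2t_0$, gives $P(\chi_X<1,\ t_X\le2t_0)\le C\nu t_0/(nb)$. Integrating over $x$, and fixing $R$ large enough, we obtain
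$$
\kappa\,\bar\ell(t_0)\,P(\phi\,v^Tw_n)\ge cF(t_0)-\frac{C\nu t_0}{nb}.
$$
If the last term is at most $cF(t_0)/2$, we apply the Cauchy–Schwarz inequality with $P\phi^2\le CF(t_0)$. Otherwise $F(t_0)/\bar\ell(t_0)^2\le C\nu/(nbt_0)$. In both cases,
$$
P\bigl[(v^Tw_n)^2\,1\{t_0<t_X<2t_0\}\bigr]\ge c\,\frac{F(t_0)}{\bar\ell(t_0)^2}-\frac{C\nu}{nbt_0}.
$$

Sum over dyadic $t_0$ and over both ends. Only a bounded number of initial terms of (A.13) is omitted, so $s_n^2\ge cI_n-C\nu/(nb^2)$. Since $I_n\ge c$ and $\nu/(nb^2)\to0$, this proves (3.1). With (A.14), it also gives $s_n\asymp e_n(v)$.

*Step 4: asymptotic normality.* With probability tending to one,
$$
\hat\alpha_n=\frac{\alpha_0+\Gamma\hat\Theta_n}{(1+\|\hat\Theta_n\|^2)^{1/2}}.
$$
By Lemmas 1 and 2 and (A5), $\|\hat\Theta_n\|^2=O_p(b^4+\lambda(b)/n)=o_p(n^{-1/2})$. Hence (2.4) and (A6) give
$$
\sqrt n\,q^T(\hat\alpha_n-\alpha_0)=n^{-1/2}\sum_j\varepsilon_j\xi_j+o_p(s_n),\qquad \xi_j=v^Tw_n(X_j).
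$$
Since $|\xi_j|\le C/b=o(\sqrt n)$ and $s_n\ge c$, Lyapunov's theorem applies.

*Step 5: the variance estimator.* Put $\hat\xi_j=q^T(I-\hat\alpha_n\hat\alpha_n^T)\hat W_j/\|\hat\beta\|$. By (A.12), $\|\hat\beta\|=\kappa+o(\eta)$ and $\|\hat\alpha_n-\alpha_0\|=o(\eta b)$. With (A.4) and $\|\hat W_j\|\le C/b$, this gives $|\hat\xi_j-\xi_j|\le C\eta|v|_{X_j}$. The residuals are uniformly $O_p(\log n)$. By (A.8), replacing $\hat\xi_j$ by $\xi_j$ therefore changes $\hat s_n$ by $o_p(s_n)$.

If $\xi_j\ne0$, then $n\pi_{X_j}\ge c\nu$, and so $N_j\asymp n\pi_{X_j}$ by (A.7) and (A.9). Compare the kernel with its ideal version by (A.9), and apply (A.11) to the ideal version. Uniformly over these $j$,
$$
|\bar Y_j-r(X_j)|=O_p\bigl(b+\eta\log n+\nu^{-1/2}\log n\bigr)=o_p(1).
$$
So the residuals may be replaced by the $\varepsilon_j$. Finally, $n^{-1}\sum_j\varepsilon_j^2\xi_j^2/s_n^2$ has mean 1 and variance at most $C/(nb^2s_n^2)\to0$. This proves (i).

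*Step 6: parts (ii) and (iii).* If $\mathcal I<\infty$, then Lemma 1 and dominated convergence give $w_n\to w$ in $L_2(P)$, and $e_n(v)$ is bounded. Part (ii) follows from (2.4) and the central limit theorem. If $\mathcal I=\infty$, then $I_n\to\infty$ for some coordinate vector $v$, and (iii) follows from (i). ∎

### A.5 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* (i) Let an end face $G$ have dimension $j$. The cap of depth $t$ lies within distance $Ct$ of $G$ and contains $(1-ct)G+ct\mathcal X$. Hence $F(t)\asymp t^{d-j}$. For the same reasons, $\bar\ell(t)\asymp1$ if $v$ is parallel to $G$, and $\bar\ell(t)\asymp t$ otherwise.

If $j=d-1$, every transversal $v$ is parallel to $G$. So the sum in (A.13) for this end is bounded, unless $j=d-2$ and $v$ is not parallel to $G$. In that case it is of order $\log(1/b)$. For a product of intervals, $j$ is the number of zero coordinates of $\alpha_0$.

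(ii) Condition (A1) holds with $\theta=2-2\tau$. At the origin, $F(t)\asymp t^{2\tau}$ and $\bar\ell(t)\asymp t$. The other vertex contributes $O(\log(1/b))$. Hence $s_n^2\asymp b^{2\tau-2}$, and $\sqrt n/s_n\asymp n^{(1+2\tau)/6}$.

(iii) By Alexandrov's theorem, a convex function has a second order expansion at almost every point [4, Section 6.4]. For almost every $\alpha_0$, the support function of $\mathcal X$ thus has such an expansion at both $\alpha_0$ and $-\alpha_0$. Let $x_0$ be its gradient at one of these points.

For $x$ at depth $t$ from that end, and all small $\xi$, the expansion gives $\xi^T(x-x_0)\le t+C\|\xi\|^2$. Taking $\|\xi\|=\sqrt t$ shows that the slice has diameter at most $C\sqrt t$. Its volume is then at most $C\bar\ell(t)t^{(d-2)/2}$. Hence $g_U/\bar\ell^2\le Ct^{(d-4)/2}$, which is integrable for $d\ge3$. ∎

*Proof of Theorem 2.* Here $\theta=0$, so the remainder in (2.4) is $o_p(n^{-1/2})$. Also $\chi_x=1$ everywhere for large $n$. It suffices to compute $P(\sigma^2w_n^2)$.

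Put the origin at a vertex $x_0$. The slice at small depth $t$ is $tQ_0$, for an interval $Q_0$ of length $l=l(x_0)$. Let $\bar z$ be the midpoint of $Q_0$. Consider any sequence of points $y$ with depth $t\to0$, $t/b\to\infty$ and transversal coordinate $tz$.

We repeat the change of variables in the proof of Lemma 1, now also dividing the transversal coordinate by $t$. The rescaled slices in the relevant windows converge to $Q_0$, and the kernel converges to $K(s^2)$. The functions $g$ and $a$ converge to their values at $x_0$. In the limit, the transversal coordinate is therefore uniform on $Q_0$ and independent of $s$. The bound (A.2) again permits integration over $x$, and gives
$$
t\,w_n(y)=12\,a(x_0)(z-\bar z)/l^2+o(1).
$$
The integral of $\sigma^2w_n^2g$ over the slice at depth $t$ is consequently
$$
t^{-1}\bigl\{12\,g(x_0)\sigma^2(x_0)a(x_0)^2/l+o(1)\bigr\}.
$$

Since the sequence was arbitrary, the error term is uniformly small on $Rb\le t\le1/R$ when $R$ and $n$ are large. For fixed $R$, the remaining depths contribute $O(1)$ by Lemma 1(i). So does an end face that is an edge. Hence $P(\sigma^2w_n^2)/\log(1/b)$ converges to the stated variance. We conclude by Lyapunov's theorem, or by Chebyshev's inequality if that variance is zero. ∎

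### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The general bound follows from Lemmas 1 and 2. If $\mathcal I<\infty$, part (i) follows as in Step 6 above.

Suppose that $\omega$ vanishes near the boundary. In the last step, $|v|_x\le C$ on the support of $\omega$, for transversal unit vectors $v$. By Lemma 4(i), $v^TW$ and $v^T\hat W_j$ then vanish at all points $y$ where $|v|_y$ exceeds a constant. In that step we may therefore replace $|v|_y$ by a constant in (A.3), (A.4) and (A.10). The same then applies to $e_n(v)$ in (2.4), and $w_n$ is uniformly bounded. Part (i) follows as before.

For (ii), the remainder in (2.4) is $o_p(n^{-1/2})$, because $\theta=0$. Lemma 1(iii) and the Cauchy–Schwarz inequality give $\mathbb E(w_lw_l^T\mid U)\succeq\bar a_l(U)^2\Sigma(U)^{-1}$. By Fatou's lemma, $P\|w_n\|^2\to\infty$. For each $n$, take the entry of $n^{-1/2}\sum_j\varepsilon_jw_n(X_j)$ with the largest variance. This variance tends to infinity, and the standardized entry is asymptotically normal by Lyapunov's theorem. ∎

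*Proof of Theorem 4.* Put $w^*=\bar a(U)S(U)^{-1}\tilde Z/\sigma^2(X)$. By Lemma 1(iii),
$$
\mathbb E(\sigma^2ww^{*T}\mid U)=\bar a^2S^{-1}=\mathbb E(\sigma^2w^*w^{*T}\mid U).
$$
Expanding $\mathbb E\{\sigma^2(w-w^*)(w-w^*)^T\mid U\}\succeq0$ and integrating gives the first inequality in (5.1).

The matrix $J$ is positive definite, and $\mathbb E(\bar a\psi_0')=M^{-1}\Lambda\Lambda^T=1$. Therefore
$$
\mathbb E(\bar a^2S^{-1})-J^{-1}=\mathbb E\bigl[(\bar aS^{-1}-\psi_0'J^{-1})\,S\,(\bar aS^{-1}-\psi_0'J^{-1})\bigr].
$$
This proves the second inequality and the condition for equality.

For the basic estimator, the condition reads $\psi_0'(U)S(U)=J/\kappa$. Suppose an end face has dimension less than $d-1$, and take $\xi$ as in Remark 1. Then $\xi^TS(u)\xi\to0$ as $u$ approaches that end. Since $\psi_0'$ is bounded and $\xi^TJ\xi>0$, the condition fails on a set of positive probability. ∎
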